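\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\LL}{\mathbb L}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\tO}{\tilde O}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\TT}{^{\rm T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Functional central limit theorems in total variation for\\ Markov-modulated infinite-server systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
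\maketitle

\begin{abstract}\noindent
This paper considers Markov-modulated infinite-server queues, and networks of them, that start empty and whose arrival rates and background transition rates are multiplied by $N$ and $N^\alpha$, respectively. The known functional central limit theorems give weak convergence to an Ornstein-Uhlenbeck process. We sample the number of jobs every $h$ time units on a finite interval, and determine the total variation distance between the entire sample and its rounded Gaussian counterpart, up to an error that vanishes uniformly in $h$. We assume that each observed group of nodes has external arrivals, that the observed limit has a nonsingular diffusion coefficient, and, if $\alpha=1$, that a third cumulant is not identically zero. The distance tends to $0$ if and only if $h\gg N^{-\gamma}$, where
\[\gamma=\min\Big\{\frac{j}{j+1}\min\{\alpha,1\},\;2|1-\alpha|\Big\}.\]
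The second entry is omitted if the limit discards none of the observed noise, as happens for $\alpha=1$. The integer $j$ equals $1$ for $\alpha\ge1$. For $\alpha<1$ it is at most $2$ if the background process is reversible, and it can be larger otherwise.
\end{abstract}

\section{Introduction}

This paper is about infinite-server queues whose parameters are driven by a finite irreducible Markov chain $J$, the \emph{background process}. While $J$ is in state $i$, jobs arrive at rate $\lambda_i$. Two service mechanisms are common.
\begin{itemize}
\item[$\circ$] In Model {\sc i}, every job present leaves at rate $\mu_i$ as long as $J$ is in state $i$.
\item[$\circ$] In Model {\sc ii}, a job that finds $J$ in state $i$ keeps the rate $\mu_i$ until it leaves.
\end{itemize}

Multiply the arrival rates by $N$ and the generator of $J$ by $N^\alpha$, with $\alpha>0$. For equal service rates, a functional central limit theorem ({\sc fclt}) was proved in \cite{ABMTT}. Blom, De Turck and Mandjes \cite[Thms.\ 5.1 and 6.1]{BDM} obtained it for Models {\sc i} and {\sc ii}, and Jansen et al.\ \cite{JMDW} extended it to networks, which contain both models. The limit is a process of Ornstein-Uhlenbeck type. It is driven by the Poisson noise if $\alpha>1$, by the noise of $J$ if $\alpha<1$, and by both if $\alpha=1$.

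These are statements of weak convergence. They do not cover statistics that depend on the fine structure of the path, such as realized variances or likelihoods computed from a growing number of observations. Our contribution is an {\sc fclt} in total variation, which covers all such statistics at once, together with its exact range of validity. Let $\Delta_N(h)$ be the total variation distance between the numbers of jobs at times $h,2h,\ldots$ in $[0,T]$ and the rounded Gaussian approximation at those times. For a system that starts empty and satisfies the conditions below, we prove that
\[\Delta_N(h)=2\Phi\big(S_N(h)/2\big)-1+o(1)\quad\text{uniformly in }h\in(0,T],\]
where $\Phi$ is the standard Normal distribution function and $S_N(h)$ is explicit. The distance drops from $1$ to $0$ at $h\asymp N^{-\gamma}$. For coarser sampling, the queue and the rounded Gaussian process can therefore be coupled so as to \emph{coincide at all sampling epochs} with probability tending to one. In Models {\sc i} and {\sc ii} the exponent takes, among others, the following values.
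\begin{center}
\begin{tabular}{ll}
regime & $\gamma$\\ \hline
$\alpha<1$, third cumulant not identically zero & $\min\{\alpha/2,\,2(1-\alpha)\}$\\
$\alpha<1$, symmetric two-state background & $\min\{2\alpha/3,\,2(1-\alpha)\}$\\
$\alpha=1$ & $1/2$\\
$\alpha>1$, drift of the total population depends on $J$ & $\min\{1/2,\,2(\alpha-1)\}$
\end{tabular}
\end{center}
So the dichotomy at $\alpha=1$ is accompanied by further transitions, at $\alpha=4/5$ in the first row and at $\alpha=5/4$ in the last. Outside the case of a vanishing third cumulant, we also show that retaining both noise terms gives the exponent $\min\{\alpha,1\}/2$ for every $\alpha$.

The result holds for networks in which only the totals over certain groups of nodes are observed. There are three conditions. Each group must have external arrivals. For $\alpha<1$ the diffusion coefficient of the observed limit must be nonsingular on $[0,T]$. For $\alpha=1$ a third cumulant must not vanish identically. The weak limit theorems do not need these conditions, and we do not treat the cases in which they fail.

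The closest earlier work on total variation concerns other processes. Konakov, Mammen and Woerner \cite{KMW} prove convergence to a diffusion for Markov chains observed on a sufficiently coarse grid; see also \cite{KKM}. Carpentier, Duval and Mariucci \cite{CDM} give upper and lower bounds for sampled L\'evy processes in terms of the third and fourth cumulants. The idea that cumulants determine the admissible sampling frequency is present in these papers. Local limit theorems at a single time are given in \cite{SB} for population processes and in \cite{KY} for functionals of fast Markov processes. In our setting the observed process is not Markov, since both $J$ and the composition of the population are hidden, and there are two competing sources of noise. We use several classical tools: the conditional Poisson structure of the model \cite{DA}, Nagaev's spectral method \cite{NAG}, Hellinger estimates for conditional laws \cite[Ch.\ V]{JS}, and Le Cam's expansion of likelihood ratios \cite{LY}.

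Section 2 introduces the model, and Section 3 identifies the terms by which it differs from its Gaussian approximation. Section 4 analyzes a single sampling interval. The {\sc fclt}\,s are derived in Section 5 and specialized to Models {\sc i} and {\sc ii} in Section 6. Three technical steps are given in the appendices.

\section{Notation, preliminaries}

Let $\nu:=N^\alpha$. The chain $J$ has state space $\{1,\ldots,d\}$, irreducible generator $\nu Q$, invariant law $\pi$, and an arbitrary initial law. The deviation matrix is $D:=\int_0^\infty(e^{Qt}-\one\pi\TT)\,\dd t$, and $\langle f,g\rangle:=\sum_i\pi_if_ig_i$. The form $\langle f,Df\rangle$ is the Dirichlet form of $Df$, so it is nonnegative and vanishes only for constant $f$. The product $z\cdot z'$ is bilinear, also for complex vectors. Constants $c,C>0$ may change from line to line.

The network has $\ell$ nodes and is empty at time $0$. While $J=i$, jobs arrive at node $a$ at rate $N\lambda_a(i)$, and each job at $a$ moves to $b\ne a$ at rate $\mu_{ab}(i)$, where $b=0$ means departure. The vector of numbers of jobs is $M(t)$. We observe $KM(t)\in\mathbb Z^p$, where the rows of $K$ are the indicators of $p$ disjoint groups of nodes. As noted in \cite{JMDW}, this covers both models:
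\begin{itemize}
\item[$\circ$] Model {\sc i} is the case $\ell=1$.
\item[$\circ$] Model {\sc ii} is the case $\ell=d$, $\lambda_a(i)=\lambda_i1_{\{a=i\}}$, $\mu_{a0}(i)=\mu_a$ and $K=\one\TT$, without internal routing.
\end{itemize}

With $\theta_0:=0$, define
\[H_i(x,\theta):=\sum_a\lambda_a(i)(e^{\theta_a}-1)+\sum_{a,b}\mu_{ab}(i)x_a(e^{\theta_b-\theta_a}-1),\qquad F_i(x):=\nabla_\theta H_i(x,0)=\lambda(i)+A(i)x,\]
and $A:=\sum_i\pi_iA(i)$. The fluid limit solves $\varrho'=\sum_i\pi_iF_i(\varrho)$ with $\varrho(0)=0$. Put $f_i(t,z):=z\cdot(F_i(\varrho(t))-\varrho'(t))$. The Poisson noise and the noise of the environment have the symmetric covariance matrices given by
\[\Sigma^{\rm P}(t):=\sum_i\pi_i\nabla^2_\theta H_i(\varrho(t),0),\qquad z\cdot\Sigma^{\rm E}(t)z:=2\langle f(t,z),Df(t,z)\rangle .\]
Let $R:=\min\{N,\nu\}$ and $\beta:=\max\{1,2-\alpha\}/2$, so that $N^\beta=N/\sqrt R$. The weights $(u_N,v_N):=(R/N,R/\nu)$ converge to $(u_\infty,v_\infty):=(1_{\{\alpha\ge1\}},1_{\{\alpha\le1\}})$. We set
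\[\Sigma:=u_\infty\Sigma^{\rm P}+v_\infty\Sigma^{\rm E},\qquad \Sigma_N:=u_N\Sigma^{\rm P}+v_N\Sigma^{\rm E}=\Sigma+\omega\Sigma^\circ,\qquad\omega:=N^{-|1-\alpha|}1_{\{\alpha\ne1\}}.\]
Here the discarded noise $\Sigma^\circ$ is $\Sigma^{\rm P}$ for $\alpha<1$, $\Sigma^{\rm E}$ for $\alpha>1$, and $0$ for $\alpha=1$. The weak limit of $N^{-\beta}(M-N\varrho)$ found in \cite{BDM,JMDW} solves
\begin{equation}\label{ou}
\dd\tilde M(t)=A\tilde M(t)\,\dd t+\Sigma(t)^{1/2}\,\dd\mathcal B(t),\qquad\tilde M(0)=0,
\end{equation}
for a standard Brownian motion $\mathcal B$. Write $G:=N\varrho+N^\beta\tilde M$, and let $G^+$ be defined in the same way with $\Sigma_N$ in place of $\Sigma$.

Fix $T>0$. For $h\in(0,T]$ let $t_k:=kh$ and $n:=\lfloor T/h\rfloor$. With $[\,\cdot\,]$ denoting coordinatewise rounding to the nearest integer, we study
\[\Delta_N(h):=\sup_{B\subset\mathbb Z^{pn}}\Big|\PP\big((KM(t_k))_{k=1}^n\in B\big)-\PP\big(([KG(t_k)])_{k=1}^n\in B\big)\Big|,\]
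and its analogue $\Delta_N^+(h)$ for $G^+$. The first two of our three assumptions are as follows.
\begin{itemize}
\item[(A1)] Each group contains a node $a$ with $\sum_i\pi_i\lambda_a(i)>0$.
\item[(A2)] If $\alpha<1$, then $K\Sigma^{\rm E}(t)K\TT$ is nonsingular for all $t\in[0,T]$.
\end{itemize}
By (A1), $K\Sigma^{\rm P}K\TT$ is positive definite. Hence $K\Sigma K\TT$ is positive definite on $[0,T]$ for every $\alpha$.

We need one bound on $J$. With $Z(s):=(1_{\{J(s)=i\}})_{i=1}^d$, for every $s>0$ and every initial state,
\begin{equation}\label{occ}
\PP\Big(\max_{s'\le s}\Big|\int_0^{s'}(Z(t)-\pi)\,\dd t\Big|>x\sqrt{s/\nu}\Big)\le Ce^{-cx^2}.
\end{equation}
Indeed, for $\pi\cdot g=0$ and small real $z$, the matrix $Q+z\diag g$ has Perron eigenvalue $\chi=O(z^2)$ and an eigenvector $r$ close to $\one$. Apply Doob's inequality to the martingale $r_{J(s)}\exp(\nu z\int_0^sg_{J(t)}\dd t-\nu s\chi)$ with $z=cx/\sqrt{\nu s}$. This choice is admissible because the event is empty for $x>C\sqrt{\nu s}$.

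\section{Corrections to the Gaussian approximation}

We first define the polynomials that measure how the sampled increments differ from Gaussian ones. We then read off the exponent $\gamma$.

\subsection{Explicit formulae}

For $(t,u,v)\in[0,T]\times[0,1]^2$ and $z\in\mathbb C^\ell$ near $0$, let
\[\Lambda_i(z):=u^{-1}H_i(\varrho(t),uz)-z\cdot\varrho'(t),\]
read as $f_i(t,z)$ when $u=0$. The matrix $Q+v\diag\Lambda(z)$ has a simple eigenvalue near $0$, and its other eigenvalues have real part at most $-c$. Normalize the corresponding left and right eigenvectors by $l(z)\cdot\one=l(z)\cdot r(z)=1$. The eigenvalue is then $v\Psi(z)$, with $\Psi:=l\cdot\Lambda$. These functions are jointly analytic in $(t,u,v,z)$. Using $QD=DQ=\one\pi\TT-I$ and writing $f=f(t,z)$, we find
\begin{equation}\label{pert}
\begin{gathered}
r=\one+vDf+O(|z|^2),\qquad l\TT=\pi\TT+v\,\pi\TT(\diag f)D+O(|z|^2),\\
\Psi=\tfrac12z\cdot(u\Sigma^{\rm P}+v\Sigma^{\rm E})z+O(|z|^3).
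\end{gathered}
\end{equation}

Let $L(t):=K\TT(K\Sigma(t)K\TT)^{-1/2}$, so that $L\TT\Sigma L=I$. At $(u,v)=(u_\infty,v_\infty)$, define real polynomials $\Omega_m(t;w',w)$ in $w',w\in\mathbb C^p$ by the expansion in $\delta$
\begin{equation}\label{om}
\delta^{-2}\Psi(\delta Lw)-\tfrac12w\cdot w+l(\delta Lw')\cdot r(\delta Lw)-1=\sum_{m\ge1}\delta^m\Omega_m(t;w',w).
\end{equation}
In addition, $\Omega_0(t;w):=\frac12Lw\cdot\Sigma^\circ Lw$.

For $m\ge1$, $\Omega_m$ has two parts. The first comes from $\Psi$ and is homogeneous of degree $m+2$ in $w$; it describes a cumulant of one increment. The second is homogeneous of degree $m$ in $(w',w)$; it describes the dependence that the hidden state of $J$ creates between consecutive increments. The second part vanishes for $w=0$ and for $w=w'$, so it is absent when $m=1$. Thus every $\Omega_m$ vanishes at $w=0$ and has no linear terms.

For a real polynomial $P(x)=\sum_{\bf m}a_{\bf m}x^{\bf m}$, let $P^\diamond(y):=\E P(y+\ii\mathcal N)$, with $\mathcal N$ a standard Normal vector. This operation replaces monomials by Hermite polynomials. We put
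\[\|P\|^2:=\E P^\diamond(\mathcal N)^2=\sum_{\bf m}a_{\bf m}^2\,{\bf m}!\,.\]

\subsection{The threshold exponent}

Let $j$ be the smallest $m\ge1$ for which $\Omega_m$ is not identically zero on $[0,T]$.

\medskip
$\rhd$ For $\alpha>1$ we have $j=1$, because $\Omega_1(0;w',w)=\frac16\sum_{a,i}\pi_i\lambda_a(i)(Lw)_a^3$ is nonzero by (A1).

\medskip
$\rhd$ For $\alpha<1$ we have $j<\infty$. Indeed, $\Psi(z)$ is then the Perron eigenvalue of $Q+\diag f(t,z)$, which is real analytic on all of $\mathbb R^\ell$ and is $O(|z|)$. If all $\Omega_m$ vanished, taking $w'=w$ in \eqref{om} would give $\Psi(\delta Lw)=\delta^2|w|^2/2$ for all real $\delta$, a contradiction. If $J$ is reversible, then $j\le2$. Indeed, by \eqref{pert} the bilinear part of $\Omega_2$ is $\langle f(t,Lw'),D^2f(t,Lw)\rangle$. As $D$ is then self-adjoint, this is positive for real $w'=w\ne0$, by (A2).

\medskip
$\rhd$ For $\alpha=1$ we impose our last assumption.
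\begin{itemize}
\item[(A3)] If $\alpha=1$, then $j=1$.
\end{itemize}

Now define
\begin{equation}\label{S}
S_N(h)^2:=\frac1h\int_0^T\big\|(Rh)^{-j/2}\,\Omega_j(t)+\omega\,\Omega_0(t)\big\|^2\dd t
\end{equation}
and
\begin{equation}\label{gam}
\gamma:=\min\Big\{\frac j{j+1}\min\{\alpha,1\},\;2|1-\alpha|\Big\},
\end{equation}
where the second entry is omitted if $\Omega_0\equiv0$. By (A1), $\Omega_0\not\equiv0$ when $\alpha<1$.

On the diagonal $w'=w$, the polynomials $\Omega_j$ and $\Omega_0$ are homogeneous of different degrees. They are therefore linearly independent unless $\Omega_0\equiv0$, and
\[S_N(h)^2\asymp R^{-j}h^{-j-1}+\omega^2h^{-1}1_{\{\Omega_0\not\equiv0\}}.\]
In terms of $\tau=N^\gamma h$ this gives
\begin{equation}\label{Sb}
c\min\{\tau^{-1},\tau^{-j-1}\}\le S_N(h)^2\le C\max\{\tau^{-1},\tau^{-j-1}\}.
\end{equation}

\section{Local behavior on a sampling interval}

In this section, and in Section 5 up to Proposition \ref{p2}, we assume (A1)--(A3) and let $h=h_N$ satisfy $N^\gamma h\to\tau\in(0,\infty)$. We treat two comparisons together.
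\begin{itemize}
\item[$\circ$] For $G$ we put $\Sigma_*:=\Sigma$.
\item[$\circ$] For $G^+$ we assume $j=1$, put $\Sigma_*:=\Sigma_N$, and replace $\Omega_0$ by $0$, also in \eqref{S} and \eqref{gam}.
\end{itemize}

\subsection{Regular arrays}

Let
\[\delta:=(Rh)^{-1/2},\qquad\sigma:=N^\beta\sqrt h=(u_N\delta)^{-1},\qquad\kappa:=\delta+\sqrt h+\omega .\]
Then $\kappa$ decays like a power of $N$, and $R^{-1/2}=\delta\sqrt h$. By \eqref{gam}, $\delta^j$ and $\omega\Omega_0$ are $O(\sqrt h)$. Moreover, either $j=1$ and $\delta=O(\sqrt h)$, or $\alpha<1$ and $u_N=\omega=O(\sqrt h)$. In both cases
\begin{equation}\label{orders}
\sigma^{-1}=O(\sqrt h),\qquad\omega\delta=O(\kappa\sqrt h).
\end{equation}
We write $\tO(x)$ for a quantity bounded by a constant times $N^{C\varepsilon}x$, where the exponent $C$ does not depend on $\varepsilon$. We fix $\varepsilon>0$ so small that each of the finitely many terms $\tO(\kappa)$ below tends to $0$. A quantity is \emph{negligible} if it is $O(N^{-q})$ for all $q$. All estimates are uniform in $k$, in the indicated ranges of the arguments, and on the indicated events.

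Put
\begin{gather*}
\Sigma_k:=\Sigma_*(t_{k-1}),\qquad\Xi_k:=(K\Sigma_kK\TT)^{1/2},\qquad L_k:=K\TT\Xi_k^{-1},\\
B_k:=I-\Sigma_kL_kL_k\TT,\qquad\Gamma_k:=B_k\Sigma_kB_k\TT,
\end{gather*}
where the index $k$ is not to be confused with $N$ in $\Sigma_N$. Note that $L_k\TT\Sigma_kL_k=I$ and $B_k\Sigma_kL_k=0$.

An \emph{array} consists of a filtration $(\F_k)_{k=0}^n$ and adapted variables $X_k\in\mathbb R^\ell$ and $W_k$, such that $X_0=0$ and the \emph{observations} $K(N\varrho(t_k)+N^\beta X_k)$ lie in $\mathbb Z^p$. We split its increments into an observed and a hidden part:
\[\zeta_k:=\frac{X_k-X_{k-1}}{\sqrt h}=\Sigma_kL_kY_k+\eta_k,\qquad Y_k:=L_k\TT\zeta_k,\qquad\eta_k:=B_k\zeta_k .\]
The sequence $(Y_k)$ is the image of the observations under a bijection that is the same for all arrays. Each $Y_k$ lies in a deterministic translate $\LL_k$ of $(\sigma\Xi_k)^{-1}\mathbb Z^p$.

Let $\LL_k^\circ:=\{y\in\LL_k:|y|\le\log N\}$ and $\varphi_k(y):=\phi(y)/\det(\sigma\Xi_k)$, with $\phi$ the standard Normal density. By Poisson summation, for a polynomial $P$ the sum $\sum_{\LL_k^\circ}P\varphi_k$ differs negligibly from $\int P\phi$. Finally, $\cA_k:=\{|X_k|\le N^\varepsilon\}$.

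Let $P_k(w',w)$ be deterministic real polynomials with bounded degrees and coefficients, without linear terms, and with $P_k(w',0)=0$. We call the array \emph{regular with defect $(P_k)$} if the following hold, where $k\ge2$ whenever $k-2$ occurs.
\begin{itemize}
\item[(R1)] For every $q$, the norms $\|X_k\|_q$ and $\|\zeta_k\|_q$ are bounded. The probability $\PP(Y_k\notin\LL_k^\circ)$ is negligible, and
\[\big\|\E[\zeta_k\,|\,\F_{k-2}]-\sqrt hAX_{k-2}\big\|_2=o(\sqrt h).\]
\item[(R2)] There are deterministic functions $g_k=\tO(\kappa)$ such that on $\cA_{k-1}$, for $y\in\LL_k^\circ$,
\[\PP(Y_k=y\,|\,\F_{k-1})=\varphi_k(y)\big\{1+\sqrt h\,y\cdot L_k\TT AX_{k-1}+g_k(W_{k-1},y)+\tO(\kappa\sqrt h)\big\}.\]
\item[(R3)] On $\cA_{k-2}\cap\{Y_{k-1}\in\LL_{k-1}^\circ\}$, for $y\in\LL_k^\circ$,
\[\E[g_k(W_{k-1},y)\,|\,\F_{k-2},Y_{k-1}]=\sqrt h\,P_k^\diamond(Y_{k-1},y)+\tO(\kappa\sqrt h).\]
\item[(R4)] On $\cA_{k-1}\cap\{Y_k\in\LL_k^\circ\}$, for each fixed $\vartheta\in\mathbb R^\ell$,
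\[\E[e^{\ii\vartheta\cdot\eta_k}\,|\,\F_{k-1},Y_k,W_k]=e^{-\vartheta\cdot\Gamma_k\vartheta/2}+o(1).\]
\end{itemize}
The moment bounds in (R1) make $\PP(\cA_k^c)$ negligible.

\subsection{The queue}

Take $X_k:=N^{-\beta}(M(t_k)-N\varrho(t_k))$ and $W_k:=J(t_k)$, and let $\F_k$ be the history of $(M,J)$ up to $t_k$. From now on $l,r,\Lambda,\Psi$ are evaluated at $(t_{k-1},u_N,v_N)$, and $i:=W_{k-1}$.

In Appendix A we show that on $\cA_{k-1}$, for $|z|\le CN^\varepsilon$ and $|\re z|\le C\log N$,
\begin{equation}\label{low}
\E[e^{z\cdot\zeta_k};W_k=i'\,|\,\F_{k-1}]=r_i(\delta z)\,l_{i'}(\delta z)\,e^{\sqrt h\,z\cdot AX_{k-1}+\delta^{-2}\Psi(\delta z)}+\tO(\kappa\sqrt h)\,e^{\re z\cdot\Sigma_k\re z/2}.
\end{equation}
In this range $\delta^{-2}\Psi(\delta z)=\frac12z\cdot\Sigma_kz+\tO(\kappa)$, by \eqref{pert}.

\medskip
$\rhd$ We start with (R1). Given $J$, the coordinates of $M(t)$ are Poisson with mean vector $N\bar x(t)$, where $\bar x'=F_J(\bar x)$ and $\bar x(0)=0$. The function $\bar x$ is bounded on $[0,T]$. Integration by parts and Gronwall's lemma give $|\bar x(t)-\varrho(t)|\le C\max_{s\le T}|\int_0^s(Z-\pi)|$. Together with \eqref{occ}, this bounds all moments of $X_k$.

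On $\cA_{k-1}$, \eqref{low} bounds every conditional exponential moment of $\zeta_k$. The complement of $\cA_{k-1}$ has negligible probability, and $|\zeta_k|\le(|X_k|+|X_{k-1}|)/\sqrt h$ there. This gives the moment bounds for $\zeta_k$ and the tail bound for $Y_k$.

Next, sum \eqref{low} over $i'$ and differentiate at $z=0$ by Cauchy's formula. On $\cA_{k-1}$ this yields
\[\E[\zeta_k\,|\,\F_{k-1}]=\sqrt hAX_{k-1}+\delta\nabla r_i(0)+\tO(\kappa\sqrt h).\]
We have $\sum_i\pi_i\nabla r_i(0)=0$, and given $\F_{k-2}$ the law of $W_{k-1}$ is $\pi+O(e^{-c\nu h})$. Since $\|X_{k-1}-X_{k-2}\|_2=O(\sqrt h)$, (R1) follows.

\medskip
$\rhd$ For the other properties we invert the transform. Let $y\in\LL_k^\circ$ and fix $\vartheta\in\mathbb R^\ell$. Put $w:=y+\ii\theta$ and $z:=L_kw+\ii B_k\TT\vartheta$, so that
\[z\cdot\zeta_k=w\cdot Y_k+\ii\vartheta\cdot\eta_k,\qquad z\cdot\Sigma_kz=w\cdot w-\vartheta\cdot\Gamma_k\vartheta .\]
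With $\mathbb T_k:=\sigma\Xi_k[-\pi,\pi]^p$, Fourier inversion on the lattice reads
\[\E[e^{\ii\vartheta\cdot\eta_k};Y_k=y,W_k=i'\,|\,\F_{k-1}]=\frac{(2\pi)^{-p}}{\det(\sigma\Xi_k)}\int_{\mathbb T_k}e^{-w\cdot y}\,\E[e^{z\cdot\zeta_k};W_k=i'\,|\,\F_{k-1}]\,\dd\theta .\]
In Appendix B we show that on $\cA_{k-1}$
\begin{equation}\label{high}
\big|\E[e^{z\cdot\zeta_k};W_k=i'\,|\,\F_{k-1}]\big|\le e^{-cN^\varepsilon}\qquad\text{for }\theta\in\mathbb T_k,\ |\theta|>N^\varepsilon .
\end{equation}
These frequencies therefore contribute $\varphi_k(y)$ times a negligible factor. For $|\theta|\le N^\varepsilon$ we insert \eqref{low} and use $e^{-w\cdot y+w\cdot w/2}=e^{-|y|^2/2-|\theta|^2/2}$. The error term of \eqref{low} contributes $\varphi_k(y)\tO(\kappa\sqrt h)$. The whole expression equals
\[\varphi_k(y)\big\{\pi_{i'}e^{-\vartheta\cdot\Gamma_k\vartheta/2}+\tO(\kappa)\big\}.\]
Dividing by its value at $\vartheta=0$ proves (R4).

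\medskip
$\rhd$ For (R2) and (R3) we take $\vartheta=0$ and retain more terms. Write
\[\hat r(w):=r(\delta L_kw),\qquad\hat l(w):=l(\delta L_kw),\qquad\Upsilon(w):=\delta^{-2}\Psi(\delta L_kw)-\tfrac12w\cdot w,\]
and
\begin{equation}\label{Pk}
P_k:=h^{-1/2}\big(\delta^j\Omega_j(t_{k-1})+\omega\Omega_0(t_{k-1})\big).
\end{equation}
We claim that, for $|w|,|w'|\le2N^\varepsilon$,
\begin{equation}\label{key}
\Upsilon(w)+\hat l(w')\cdot\hat r(w)-1=\sqrt h\,P_k(w',w)+\tO(\kappa\sqrt h).
\end{equation}
Indeed, the term of order $\delta^0$ on the left is exactly $\omega\Omega_0$. In the remaining terms, replacing $(u_N,v_N,L_k)$ by $(u_\infty,v_\infty,L(t_{k-1}))$ costs $\tO(\omega\delta)$. By \eqref{om} they then sum to $\delta^j\Omega_j+\tO(\delta^{j+1})$. Now \eqref{key} follows from \eqref{orders}. Taking $w'=w$ shows that $\Upsilon=\tO(\sqrt h)$.

For a function $F$, let $F^\flat(y):=\int_{|\theta|\le N^\varepsilon}F(y+\ii\theta)\phi(\theta)\,\dd\theta$. For polynomials, $F^\flat$ and $F^\diamond$ differ negligibly on $|y|\le\log N$. Since $\hat r_i\hat l_{i'}=\pi_{i'}+\tO(\delta)$, the inversion formula gives
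\begin{equation}\label{joint}
\PP(Y_k=y,W_k=i'\,|\,\F_{k-1})=\varphi_k(y)\Big\{(\hat r_i\hat l_{i'})^\flat(y)+\pi_{i'}\big(\sqrt h\,y\cdot L_k\TT AX_{k-1}+\Upsilon^\flat(y)\big)+\tO(\kappa\sqrt h)\Big\}.
\end{equation}
Summing over $i'$ proves (R2), with $g_k(i,y):=(\hat r_i-1+\Upsilon)^\flat(y)$.

Now apply \eqref{joint} to the preceding interval, with $i_0:=W_{k-2}$. Shifting the time argument of $\hat l$ and $\hat r$ by $h$ changes them by $\tO(h)$. Hence
\[\PP(W_{k-1}=i\,|\,\F_{k-2},Y_{k-1}=y')=\frac{(\hat r_{i_0}\hat l_i)^\flat(y')}{\hat r_{i_0}^\flat(y')}+\tO(\sqrt h).\]
Multiply by $g_k(i,y)=\tO(\kappa)$ and sum over $i$, using $\hat l\cdot\one=1$. With $\flat$ acting on both $w'$ and $w$, the left-hand side of (R3) becomes
\[\frac{\big(\hat r_{i_0}(w')\,\{\hat l(w')\cdot\hat r(w)-1+\Upsilon(w)\}\big)^\flat(y',y)}{\hat r_{i_0}^\flat(y')}+\tO(\kappa\sqrt h).\]
As $\hat r_{i_0}=1+\tO(\delta)$, (R3) follows from \eqref{key}.

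\subsection{The rounded Gaussian process}

Let $\tilde M$ solve \eqref{ou} with $\Sigma_*$ in place of $\Sigma$, and let $\F_k$ be its history up to $t_k$. In this subsection $G$ stands for the corresponding one of $G$ and $G^+$. With $K^-:=K\TT(KK\TT)^{-1}$, take
\[W_k:=KG(t_k)-[KG(t_k)],\qquad X_k:=\tilde M(t_k)-N^{-\beta}K^-W_k .\]
The observations of this array are $[KG(t_k)]$. Moreover, $\zeta_k=\bar\zeta_k-\sigma^{-1}K^-(W_k-W_{k-1})$, where $\bar\zeta_k:=(\tilde M(t_k)-\tilde M(t_{k-1}))/\sqrt h$.

Given $\F_{k-1}$, the vector $\bar\zeta_k$ is Normal with covariance $\Sigma_k+O(h)$. On $\cA_{k-1}$ its mean is $\sqrt hAX_{k-1}+\tO(h)$. Since
\[L_k\TT\bar\zeta_k=Y_k+(\sigma\Xi_k)^{-1}(W_k-W_{k-1})\]
and $\sigma^{-1}=O(\sqrt h)$, the conditional density of $(Y_k,W_k)$ at $(y,x)\in\LL_k^\circ\times(-\frac12,\frac12)^p$ is
\[\varphi_k(y)\big\{1+\sqrt h\,y\cdot L_k\TT AX_{k-1}+y\cdot(\sigma\Xi_k)^{-1}(W_{k-1}-x)+\tO(h)\big\}.\]
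Integrating over $x$ gives (R2), with $g_k(W,y):=y\cdot(\sigma\Xi_k)^{-1}W$. The same formula shows that $\E[W_k\,|\,\F_{k-1},Y_k]=\tO(\sqrt h)$ on $\cA_{k-1}\cap\{Y_k\in\LL_k^\circ\}$. This gives (R3) with $P_k=0$, and also the last part of (R1). The other parts of (R1) are Gaussian moment and tail bounds.

Finally, given $\F_{k-1}$, the pair $(Y_k,W_k)$ carries the same information as $L_k\TT\bar\zeta_k$. The conditional covariance of this vector with $B_k\bar\zeta_k$ is $O(h)$, so (R4) follows by Gaussian regression. We have proved the following.

\begin{prop}\label{p1}
In the setting of this section, the array of the queue is regular with the defect \eqref{Pk}, and the array of the rounded Gaussian process is regular with defect $0$.
\end{prop}

\section{Functional central limit theorems for networks}

We now combine the sampling intervals. Consider a regular array with defect $(P_k)$, and suppose that $h\sum_k\|P_k\|^2\to S^2$. The argument has three steps.

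\medskip
$\rhd$ \emph{The hidden coordinates.} In Appendix C we construct, on an extension of the probability space, a filtration $\G_k\supset\F_k$ and adapted vectors $\eta_k^*$ with three properties.
\begin{itemize}
\item[(a)] The conditional law of any $\F_n$-measurable variable is the same given $\G_k$ as given $\F_k$.
\item[(b)] The vector $\eta_k^*$ is centered Normal with covariance $\Gamma_k$, and is independent of $\G_{k-1}\vee\sigma(Y_k,W_k)$.
\item[(c)] We have $\max_k\|X_k-X_k^*\|_2\to0$, where $X_0^*:=0$ and
\[X_k^*:=X_{k-1}^*+hB_kAX_{k-1}^*+\sqrt h\,(\Sigma_kL_kY_k+\eta_k^*).\]
\end{itemize}
Let $\cO_k:=\sigma(Y_m,\eta_m^*:m\le k)$, and for $k\ge2$ let
\[b_k:=L_k\TT AX_{k-2}^*\,1_{\{|X_{k-2}^*|\le N^\varepsilon\}}.\]
This is a function of $(Y_m,\eta_m^*)_{m\le k-2}$, and it is the same function for all arrays. By (c) and (R1),
\begin{equation}\label{bk}
\max_k\|b_k-L_k\TT AX_{k-1}1_{\cA_{k-1}}\|_2\to0 .
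\end{equation}

\medskip
$\rhd$ \emph{An idealized law.} Define a law $\QQ^P$ for $(Y_k,\eta_k^*)_{k\le n}$ as follows. Given $\cO_{k-1}$, the vectors $Y_k$ and $\eta_k^*$ are independent, $\eta_k^*$ is centered Normal with covariance $\Gamma_k$, and $Y_k$ has the mass function
\[\mathsf q_k(y)\propto\varphi_k(y)\big\{1+\sqrt h\,\big(b_k\cdot y+P_k^\diamond(Y_{k-1},y)\big)\big\},\qquad y\in\LL_k^\circ .\]
The braces are omitted if $k=1$ or $Y_{k-1}\notin\LL_{k-1}^\circ$. They equal $1+\tO(\sqrt h)$. Since $P_k(w',0)=0$, the function $P_k^\diamond(y',\cdot)$ has Gaussian mean zero, so the normalizing constant differs negligibly from $1$. We show that the true law of $(Y_k,\eta_k^*)_{k\le n}$ is within $o(1)$ of $\QQ^P$ in total variation.

Let $\mathsf p_k(y):=\PP(Y_k=y\,|\,\cO_{k-1})$ and $\mathcal H^2(\mathsf p,\mathsf q):=\sum_y(\sqrt{\mathsf p(y)}-\sqrt{\mathsf q(y)})^2$. By convexity, $\E\mathcal H^2(\mathsf p_k,\mathsf q_k)$ can only increase if $\mathsf p_k$ is replaced by the conditional law of $Y_k$ given a larger $\sigma$-field. For $k=1$ we use $\F_0$, and (R2) gives the bound $o(1)$. For $k\ge2$ we use
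\[\cO_{k-1}':=\G_{k-2}\vee\sigma(Y_{k-1},\eta_{k-1}^*),\]
which lies between $\cO_{k-1}$ and $\G_{k-1}$.

By (a), the law of $Y_k$ given $\G_{k-1}$ is the one in (R2). Modify it by setting it to zero outside $\LL_k^\circ$, and to $\varphi_k(y)(1+g_k(W_{k-1},y))$ on $\cA_{k-1}^c$ for $y\in\LL_k^\circ$. The expected $\ell^1$-norm of this change is negligible, and $\mathcal H^2$ is bounded by the $\ell^1$-distance. Let $\bar{\mathsf p}_k$ be the conditional expectation of the modified function given $\cO_{k-1}'$. By (a) and (b),
\[\E[g_k(W_{k-1},y)\,|\,\cO_{k-1}']=\E[g_k(W_{k-1},y)\,|\,\F_{k-2},Y_{k-1}].\]
Hence (R2) and (R3) show that, outside an event of negligible probability,
\[\bar{\mathsf p}_k(y)-\mathsf q_k(y)=\sqrt h\,\varphi_k(y)\{d_k\cdot y+\tO(\kappa)\},\qquad y\in\LL_k^\circ,\]
where $d_k:=\E[L_k\TT AX_{k-1}1_{\cA_{k-1}}\,|\,\cO_{k-1}']-b_k$. There we have
\[\mathcal H^2(\bar{\mathsf p}_k,\mathsf q_k)\le\sum_{y\in\LL_k^\circ}\frac{(\bar{\mathsf p}_k(y)-\mathsf q_k(y))^2}{\mathsf q_k(y)}\le Ch\,(|d_k|^2+o(1)).\]
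By \eqref{bk} the expectation of the right-hand side is $o(h)$. We conclude that $\sum_k\E\mathcal H^2(\mathsf p_k,\mathsf q_k)\to0$.

Put $\rho_k:=(\mathsf q_k(Y_k)/\mathsf p_k(Y_k))^{1/2}$. Then
\[\E[\rho_k-1\,|\,\cO_{k-1}]=-\tfrac12\mathcal H^2(\mathsf p_k,\mathsf q_k),\qquad\E[(\rho_k-1)^2\,|\,\cO_{k-1}]\le\mathcal H^2(\mathsf p_k,\mathsf q_k).\]
So $\sum_k(\rho_k-1)$ and $\sum_k(\rho_k-1)^2$ tend to $0$ in probability, and $\prod_k\rho_k\to1$. By (b), the vectors $\eta_k^*$ have the same conditional laws under both measures. The total variation distance is therefore $\E(1-\prod_k\rho_k^2)^+$, which tends to $0$.

\medskip
$\rhd$ \emph{The likelihood ratio.} It remains to compare $\QQ^P$ with the law $\QQ^0$ belonging to defect $0$. We work under $\QQ^0$, with sums and products over $2\le k\le n$. Let
\[V_k:=P_k^\diamond(Y_{k-1},Y_k),\qquad\xi_k:=\frac{\sqrt h\,V_k}{1+\sqrt h\,b_k\cdot Y_k}.\]
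Then $\dd\QQ^P/\dd\QQ^0=(1+o(1))\prod_k(1+\xi_k)$. The $\xi_k$ are $\tO(\sqrt h)$, and they are martingale differences up to negligible terms.

Given $\cO_{k-2}$, the vector $b_k$ is known and $(Y_{k-1},Y_k)$ has mass function $\varphi_{k-1}\varphi_k(1+\tO(\sqrt h))$. Since $P_k$ has no linear terms, the orthogonality of the Hermite polynomials gives
\[\E[V_k^2\,|\,\cO_{k-2}]=\|P_k\|^2+\tO(\sqrt h),\qquad\E[V_k\,b_k\cdot Y_k\,|\,\cO_{k-2}]=\tO(\sqrt h).\]
These variables are $\tO(1)$. After conditional centering they are orthogonal along the even indices, and also along the odd ones. Thus $h\sum V_k^2\to S^2$ and $h\sum V_k\,b_k\cdot Y_k\to0$ in $L^2$. Consequently, in probability,
\[\sum\xi_k^2\to S^2,\qquad\sum\xi_k-\sqrt h\sum V_k\to0 .\]
The martingale central limit theorem \cite{MCL} states that sums of martingale differences that are bounded by constants tending to $0$, and whose sums of squares converge in probability to $S^2$, converge in law to $S\mathcal N$, with $\mathcal N$ standard Normal. Hence
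\begin{equation}\label{lan}
\log\frac{\dd\QQ^P}{\dd\QQ^0}=\sqrt h\sum_kV_k-\frac{S^2}2+o_{\QQ^0}(1)\ \Longrightarrow\ S\mathcal N-\frac{S^2}2 .
\end{equation}
The distance between $\QQ^P$ and $\QQ^0$ therefore converges to
\[\E\big(1-e^{S\mathcal N-S^2/2}\big)^+=2\Phi(S/2)-1=:\Theta(S).\]
This is an upper bound for the distance between the $Y$-marginals.

It is also a lower bound. The likelihood ratios are uniformly integrable, because they and their weak limit have mean $1$. By \eqref{lan}, the event $E:=\{\sqrt h\sum V_k<S^2/2\}$ thus satisfies $\QQ^0(E)-\QQ^P(E)\to\Theta(S)$, and $E$ depends on $(Y_k)$ only. This proves the following result.

\begin{prop}\label{p2}
Consider two regular arrays, with defects $(P_k)$ and $0$, and suppose that $h\sum_k\|P_k\|^2\to S^2$. Then the total variation distance between their sequences of observations converges to $\Theta(S)$.
\end{prop}

For the defect \eqref{Pk}, a Riemann sum approximation gives $h\sum_k\|P_k\|^2=S_N(h)^2+O(h)$, and this is bounded by \eqref{Sb}. Applying Propositions \ref{p1} and \ref{p2} along subsequences, we obtain
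\begin{equation}\label{crit}
\Delta_N(h_N)-\Theta(S_N(h_N))\to0
\end{equation}
whenever $N^\gamma h_N\to\tau\in(0,\infty)$.

We finally remove the restriction on $h_N$. For integers $m\ge1$ the grid of mesh $mh$ is contained in the grid of mesh $h$, so $\Delta_N(mh)\le\Delta_N(h)$.
\begin{itemize}
\item[$\circ$] Let $N^\gamma h_N\to\infty$. For any $\tau\in(0,\infty)$ there are integers $m_N$ with $N^\gamma h_N/m_N\to\tau$. Apply \eqref{crit} and \eqref{Sb} to the mesh $h_N/m_N$ and let $\tau\to\infty$. This gives $\Delta_N(h_N)\to0$, while $S_N(h_N)\to0$ by \eqref{Sb}.
\item[$\circ$] Let $N^\gamma h_N\to0$. Choose integers $m_N$ with $N^\gamma m_Nh_N\to\tau$, and let $\tau\to0$. This gives $\Delta_N(h_N)\to1$, while $S_N(h_N)\to\infty$.
\end{itemize}
Every sequence $(h_N)$ has a subsequence along which $N^\gamma h_N$ converges in $[0,\infty]$. So \eqref{crit} holds for all sequences, and we arrive at our main result.

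\begin{theorem}\label{main}
Consider a network that starts empty, fix $\alpha>0$ and $T>0$, and assume {\rm(A1)--(A3)}. With $S_N$ and $\gamma$ given by \eqref{S} and \eqref{gam},
\[\lim_{N\to\infty}\ \sup_{0<h\le T}\Big|\Delta_N(h)-\big(2\Phi(S_N(h)/2)-1\big)\Big|=0 .\]
In particular, $\Delta_N(h_N)\to0$ if and only if $N^\gamma h_N\to\infty$, and $\Delta_N(h_N)\to1$ if and only if $N^\gamma h_N\to0$.
\end{theorem}

The same proof covers the second comparison introduced in Section 4.

\begin{theorem}\label{plus}
Under the assumptions of Theorem \ref{main}, suppose also that $j=1$. Then the conclusions of that theorem hold for $\Delta_N^+$, with
\[S_N(h)^2=\frac1{Rh^2}\int_0^T\|\Omega_1(t)\|^2\,\dd t,\qquad\gamma=\frac{\min\{\alpha,1\}}2 .\]
\end{theorem}

Under its assumptions, Theorem \ref{main} contains the weak {\sc fclt} for $KM$. Take $h=N^{-\gamma/2}$. In the semimartingale decomposition of $N^{-\beta}(M-N\varrho)$, the Burkholder--Davis--Gundy inequality, \eqref{occ} and the moment bounds of Section 4.2 show that the oscillation over an interval of length $h$ has fourth moment $O(h^2)$. The largest of these oscillations thus tends to $0$ in probability, and the same holds for $\tilde M$. A coupling under which the samples agree therefore makes the normalized observed paths uniformly close.

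\section{Functional central limit theorems for Models {\sc i} and {\sc ii}}

Let $\lambda=(\lambda_i)$ and $\mu=(\mu_i)$, with $\lambda_\infty:=\pi\cdot\lambda>0$ and all $\mu_i>0$. Then (A1) holds. Let $\bar\varrho:=K\varrho$ be the fluid limit of the total population, and define vectors ${\bf f}(t),{\bf g}(t)\in\mathbb R^d$ as follows.
\begin{itemize}
\item[$\circ$] In Model {\sc i}, ${\bf f}:=\lambda-\bar\varrho\mu-\bar\varrho'\one$ and ${\bf g}:=\lambda+\bar\varrho\mu$.
\item[$\circ$] In Model {\sc ii}, ${\bf f}:=\lambda-\lambda_\infty\one$ and ${\bf g}:=\lambda+(\sum_a\mu_a\varrho_a)\one$.
\end{itemize}
Write $(u,v)=(u_\infty,v_\infty)$. Continuing \eqref{pert} by one order gives $\Omega_1=c_3w^3/(6s^3)$ and $\Omega_0=s_\circ^2w^2/(2s^2)$, where
\begin{align*}
s^2&:=u\,\pi\cdot{\bf g}+2v\langle{\bf f},D{\bf f}\rangle,\qquad s_\circ^2:=(1-u)\,\pi\cdot{\bf g}+2(1-v)\langle{\bf f},D{\bf f}\rangle,\\
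c_3&:=u^2\bar\varrho'+3uv\big(\langle{\bf f},D{\bf g}\rangle+\langle{\bf g},D{\bf f}\rangle\big)+6v^2\langle{\bf f},D(\diag{\bf f})D{\bf f}\rangle .
\end{align*}
Assumption (A2) says that $\lambda-\bar\varrho(t)\mu$ is not a constant vector for any $t\le T$ in Model {\sc i}, and that $\lambda$ is not constant in Model {\sc ii}. Assumption (A3) always holds in Model {\sc ii}, since for $\alpha=1$ the function $c_3-\bar\varrho'$ is constant and $\bar\varrho'$ is strictly decreasing. In Model {\sc i} it fails only if all coefficients of $c_3$ vanish, viewed as a polynomial of degree at most three in $\bar\varrho$. Since $\Omega_1$ and $\Omega_0$ are orthogonal, we obtain the following.

\begin{corollary}
Consider Model {\sc i} or {\sc ii}, starting empty, with $\lambda_\infty>0$ and all $\mu_i>0$. Suppose that $s^2>0$ on $[0,T]$ and $c_3\not\equiv0$; both hold automatically if $\alpha>1$. Then, uniformly in $h\in(0,T]$,
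\[\Delta_N(h)=2\Phi\left(\frac12\sqrt{\frac1{Rh^2}\int_0^T\frac{c_3(t)^2}{6s(t)^6}\,\dd t+\frac{\omega^2}h\int_0^T\frac{s_\circ(t)^4}{2s(t)^4}\,\dd t}\ \right)-1+o(1).\]
For $\Delta_N^+(h)$ the same formula holds without the second integral.
\end{corollary}

We close with two examples in which $\alpha<1$ and $c_3\equiv0$.

\medskip
$\rhd$ Let $d=2$ and assume (A2). Then $D{\bf f}={\bf f}/(q_{12}+q_{21})$, so $c_3$ is a positive multiple of $\sum_i\pi_i{\bf f}_i^3$. This vanishes exactly when $q_{12}=q_{21}$. As the chain is reversible, in that case $j=2$ and $\gamma=\min\{2\alpha/3,\,2(1-\alpha)\}$. This applies to both parameter choices in \cite[Section 7]{BDM}, for every $T$.

\medskip
$\rhd$ A non-reversible background can be harder to tell from Gaussian noise than any reversible one. In Model {\sc ii}, let $Q$ describe unit-rate jumps $i\to i+1$ modulo $4$, and let ${\bf f}=(a,b,-a,-b)$ with $a=(2+\sqrt2)^{1/2}$ and $b=(2-\sqrt2)^{1/2}$. In the observed direction the eigenvalue equation is $\prod_i(1+\Psi-z{\bf f}_i)=1$. Since $\prod_i(1+z^2-z{\bf f}_i)=1+z^8$, we get $\Psi=z^2+O(z^8)$.

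Furthermore, $D^2{\bf f}=\frac12(b,-a,-b,a)$ is orthogonal to ${\bf f}$, so $\Omega_2\equiv0$. The shift $i\to i+2$ preserves $Q$ and changes the sign of ${\bf f}$, so $\Omega_m\equiv0$ for odd $m$. Hence $j\ge4$, and $\gamma\ge\min\{4\alpha/5,\,2(1-\alpha)\}$.

\section*{Appendix A}

We prove \eqref{low}. Write $t:=t_{k-1}$, $X:=X_{k-1}$ and $x:=M(t)/N=\varrho(t)+X/\sqrt R$. On $\cA_{k-1}$ the vector $x$ is bounded. All expectations are conditional on $\F_{k-1}$, and integrals without limits run over $[t,t+h]$.

Let $\mathcal J$ be the path of $J$ on this interval, consisting of sojourns of lengths $s_1,s_2,\ldots$ in states $i_1,i_2,\ldots$. The equation $\bar x'=F_J(\bar x)$ with $\bar x(t)=x$ has the solution $\bar x(t+h)=\mathcal Px+\mathsf a$. Here $\mathcal P$ is the ordered product of the matrices $e^{s_mA(i_m)}$, and
\[\mathcal P=I+\sum_ms_mA(i_m)+O(h^2),\qquad\mathsf a=\sum_ms_m\lambda(i_m)+O(h^2).\]
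Given $\mathcal J$, the jobs move independently. Column $a$ of $\mathcal P$ gives the position at time $t+h$ of a job that was at node $a$. The new jobs form independent Poisson counts with mean vector $N\mathsf a$. With $e^\theta$ taken coordinatewise, it follows that
\begin{equation}\label{psi}
\psi(\theta):=\E[e^{\theta\cdot(M(t+h)-M(t))}\,|\,\mathcal J]=e^{N\mathsf a\cdot(e^\theta-\one)}\prod_a\Big(1+e^{-\theta_a}\big((\mathcal P-I)\TT(e^\theta-\one)\big)_a\Big)^{Nx_a}.
\end{equation}
Taking principal logarithms of the factors, we obtain for $|\theta|\le1$
\begin{equation}\label{logpsi}
\log\psi(\theta)=N\sum_ms_mH_{i_m}(x,\theta)+O(Nh^2|\theta|).
\end{equation}
The remainder is analytic in $\theta$ and in the $s_m$. The bound does not depend on the number of sojourns, and it remains valid for complex $s_m$ with $\sum_m|s_m|\le7h$.

The linear term of $\log\psi$ is $N\theta\cdot(\bar x(t+h)-x)$. By Cauchy's estimate, the terms of degree at least two in the remainder of \eqref{logpsi} sum to $O(Nh^2|\theta|^2)$. Put $e:=\bar x-\varrho$ and $\theta:=z/\sigma$, and note that $N/\sigma=R\delta$ and $Nh/\sigma^2=u_N\le1$. Replacing $x$ by $\varrho(t)$ in the terms of degree at least two, we find
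\begin{equation}\label{a1}
\begin{split}
\E[e^{z\cdot\zeta_k}\,|\,\mathcal J]=\exp\Big\{&R\delta\,z\cdot(e(t+h)-e(t))+N\int\big(H_J(\varrho(t),\theta)-\theta\cdot F_J(\varrho(t))\big)\\
&+O\big(|z|^2(h+|X|/\sqrt R)\big)\Big\}.
\end{split}
\end{equation}

Define $\cE$ by $\max_{s\le h}|\int_t^{t+s}(Z-\pi)|=\delta h\,\cE$. Since $\delta h=\sqrt{h/R}$ and $R\le\nu$, \eqref{occ} gives $\PP(\cE>q)\le Ce^{-cq^2}$. We have $e'=A(J)e+F_J(\varrho)-\varrho'$. Integration by parts and Gronwall's lemma first give $|e(\cdot)-e(t)|\le C(\delta h\cE+h|e(t)|)$ on the interval, and then
\[e(t+h)-e(t)=hAe(t)+\int\big(F_J(\varrho(t))-\varrho'(t)\big)+O\big((h+|e(t)|)\,\delta h\cE+h^2|e(t)|\big).\]
Insert this in \eqref{a1}, using $e(t)=X/\sqrt R$ and $R\delta^2h=1$. The result is
\[\E[e^{z\cdot\zeta_k}\,|\,\mathcal J]=\exp\big\{\sqrt h\,z\cdot AX+\mathcal I(z)+\tO(\kappa\sqrt h)(1+\cE)\big\},\qquad\mathcal I(z):=R\int\Lambda_J(\delta z).\]

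By the Feynman--Kac formula and the spectral gap,
\[\E[e^{\mathcal I(z)};W_k=i']=\big(e^{\nu h(Q+v_N\diag\Lambda(\delta z))}\big)_{ii'}=r_i(\delta z)\,l_{i'}(\delta z)\,e^{\delta^{-2}\Psi(\delta z)}+O(e^{-c\nu h}).\]
The coefficients of $H_i$ are nonnegative, so $\re\mathcal I(z)\le\mathcal I(\re z)$. The last display also gives $\E e^{\mathcal I(\re z)}\le Ce^{\re z\cdot\Sigma_k\re z/2}$. On $\{\cE\le N^\varepsilon\}$, dropping the error in the exponent therefore costs at most the error term of \eqref{low}. On $\{\cE>N^\varepsilon\}$ we use $\mathcal I(\re z)\le C\cE\log N+C\log^2N$. With or without the error in the exponent, the contribution of this event is at most
\[e^{C\log^2N}\,\E[e^{C\cE\log N};\cE>N^\varepsilon],\]
which is negligible. This proves \eqref{low}.

\section*{Appendix B}

We prove \eqref{high}, in the notation of Appendix A. Put $\bar\psi:=\E[e^{z\cdot\zeta_k}\,|\,\mathcal J]$, a constant multiple of $\psi(z/\sigma)$. By \eqref{low}, $\E e^{2\re z\cdot\zeta_k}\le e^{C\log^2N}$. By the Cauchy--Schwarz inequality, we may thus discard any event of probability $O(e^{-cN^{2\varepsilon}})$ in bounding $\E|\bar\psi|$. One such event is $\{\cE>N^\varepsilon\}$. On its complement, $J$ spends time $(\pi_i+o(1))h$ in each state $i$. We distinguish two ranges of $\theta$.

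\medskip
$\rhd$ \emph{The range $u_N|\theta|^2\ge N^\varepsilon$.} This covers all of \eqref{high} when $\alpha\ge1$. The Poisson factor in \eqref{psi} gives
\[|\bar\psi|\le\E[e^{\re z\cdot\zeta_k}\,|\,\mathcal J]\,\exp\Big(-cN\sum_a\mathsf a_a\big(1-\cos(\im z_a/\sigma)\big)\Big).\]
Choose in each group a node as in (A1). On $\{\cE\le N^\varepsilon\}$ we have $\mathsf a_a\ge ch$ for these nodes. The corresponding numbers $\im z_a/\sigma$ are the coordinates of $\Xi_k^{-1}\theta/\sigma\in[-\pi,\pi]^p$, up to $O(1/\sigma)$. The exponent is therefore at most $-cNh|\theta|^2/\sigma^2=-cu_N|\theta|^2$, and \eqref{high} follows.

\medskip
$\rhd$ \emph{The range $u_N|\theta|^2<N^\varepsilon$.} Here $\alpha<1$, $\nu h=\delta^{-2}$, and $|z|/\sigma\le C\delta N^{\varepsilon/2}\to0$. The Poisson noise is now too weak, and we use the sojourn times of $J$ instead. By (A2) there are states $i_+,i_-$, depending on $\theta$, such that
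\[L_k\theta\cdot\big(F_{i_+}(\varrho(t))-F_{i_-}(\varrho(t))\big)\ge c|\theta| .\]

Uniformize $J$ at rate $\bar q\nu$, with $\bar q\ge1$ and $\bar q\ge\max_i|q_{ii}|$. Given the number of epochs in the interval and the successive states, the spacings are uniformly distributed on a simplex. Let $m_\pm$ be the number of spacings spent in $i_\pm$, let $\mathcal T$ be their joint total length, and let $U$ be the fraction of $\mathcal T$ spent in $i_+$. Let $\mathcal S$ be generated by the number of epochs, the states, the spacings in the other states, and the proportions of the spacings within $i_+$ and within $i_-$. Then $W_k$ and $\mathcal T$ are $\mathcal S$-measurable. If $m_\pm\ge1$, then given $\mathcal S$ the variable $U$ has the Beta$(m_+,m_-)$ law.

For a small enough constant $c_0>0$, the $\mathcal S$-measurable event
\[\mathcal D:=\{m_\pm\ge1,\ \mathcal T\ge c_0h,\ m_++m_-\le2\bar q\nu h\}\]
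has a complement of probability $O(e^{-cN^{2\varepsilon}})$. This follows from the tail bound for $\cE$ and the Poisson tail bound.

Given $\mathcal S$, all sojourn lengths are affine in $U$. So $\bar\psi=\bar\psi(U)$ extends to an entire function, and \eqref{logpsi} holds for $|U|\le3$. On $\mathcal D$, Cauchy's estimate gives for $|U|\le2$
\begin{align*}
\frac{\dd}{\dd U}\log\bar\psi&=N\mathcal T\,(H_{i_+}-H_{i_-})(x,z/\sigma)+O(Nh^2|z|/\sigma)\\
&=\frac{N\mathcal T}\sigma\Big(\ii\,L_k\theta\cdot(F_{i_+}-F_{i_-})(\varrho(t))+o(|\theta|)\Big).
\end{align*}
In the last step we used $|y|+|\vartheta|=o(|\theta|)$, $x-\varrho(t)\to0$ and $z/\sigma\to0$. Since $Nh/\sigma=1/\delta$, it follows that
\[|\bar\psi(s+\ii s')|\le|\bar\psi(s)|\,e^{-c|\theta|s'/\delta},\qquad s,s'\in[0,1].\]

The Beta density is a polynomial, so in the integral representing $\E[\bar\psi\,|\,\mathcal S]$ we may replace $[0,1]$ by the contour $s\mapsto s+\ii\delta s(1-s)$. On this contour the modulus of the density is at most $(1+\delta^2)^{(m_++m_-)/2}\le C$ times its value at $s$. Hence, on $\mathcal D$,
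\[\big|\E[\bar\psi\,|\,\mathcal S]\big|\le C\,\E\big[|\bar\psi|\,e^{-c|\theta|U(1-U)}\,\big|\,\mathcal S\big].\]
On $\{\cE\le N^\varepsilon\}$ we have $U(1-U)\ge c$. As $|\theta|>N^\varepsilon$, taking expectations proves \eqref{high}.

\section*{Appendix C}

We construct the vectors $\eta_k^*$ of Section 5. Consider the conditional law of $\eta_k$ given $\F_{k-1}\vee\sigma(Y_k,W_k)$. Couple it with the centered Normal law with covariance $\Gamma_k$, optimally for the cost $\min\{|x-x'|,1\}$. For a continuous nonnegative cost, optimal couplings can be chosen measurably in the marginals \cite[Cor.\ 5.22]{VIL}.

Let $U_1,\ldots,U_n$ be independent uniform variables, independent of $\F_n$. Using $U_k$, draw $\eta_k^*$ from the conditional law of the second coordinate of this coupling, given that the first coordinate equals $\eta_k$. Put $\G_k:=\F_k\vee\sigma(U_1,\ldots,U_k)$. Then (a) and (b) hold by construction.

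The matrices $\Gamma_k$ lie in a compact set. By (R4) and L\'evy's continuity theorem, applied along subsequences, the cost of the coupling tends to $0$ uniformly on $\cA_{k-1}\cap\{Y_k\in\LL_k^\circ\}$. The complement of this event has negligible probability, and the fourth moments of $\eta_k$ and $\eta_k^*$ are bounded. Hence $\max_k\|\eta_k-\eta_k^*\|_2\to0$.

Let $e_k:=\eta_k-\eta_k^*-\sqrt h\,B_kAX_{k-1}$. Then $\|e_k\|_2=o(1)$. By (a), (b) and (R1), $\|\E[e_k\,|\,\G_{k-2}]\|_2=o(\sqrt h)$ for $k\ge2$. The differences $e_k-\E[e_k\,|\,\G_{k-2}]$ are orthogonal along the even indices, and also along the odd ones. Since $nh\le T$, we obtain
\[\max_k\Big\|\sqrt h\sum_{m\le k}e_m\Big\|_2\to0 .\]
Finally,
\[X_k-X_k^*=h\sum_{m\le k}B_mA(X_{m-1}-X_{m-1}^*)+\sqrt h\sum_{m\le k}e_m,\]
and (c) follows from the discrete Gronwall inequality.

\end{document}
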